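# The limits of randomized preconditioned Cholesky-QR in floating point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm *rpCholesky-QR* of Garrison and Ipsen has been observed to factor numerically singular $m\times n$ matrices with a residual at the level of the unit roundoff $u$. We show how much of this can be guaranteed. The setting is binary round-to-nearest arithmetic with $n^2u\le10^{-3}$, triangular solves by sequential substitution, and a sketch whose triangular factor is computed to modest accuracy.

For large $n$, $m\ge 2n$ and any number $c\ge n\ln n$ of sampled rows, we construct a matrix with condition number $O(n^{-3/2}u^{-1})$ on which, with high probability, the algorithm breaks down or returns an exactly rank-deficient $Q$ factor. On a second matrix, with condition number at most 5, it breaks down or has a residual of order at least $n^{3/2}u$. Both orders are optimal if the sketch has bounded distortion, its factor is correctly rounded, and $mnu$ is small. For $c=3n$ the lower bounds lose a factor $(\ln n)^{3/2}$. For a fixed preconditioner we also determine the optimal dependence of these two bounds on the condition number of the preconditioned matrix.

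## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n$. Preconditioned Cholesky-QR computes a thin QR factorization of $A$ by applying Cholesky-QR to $A_1\equiv AR_s^{-1}$. In *rpCholesky-QR* [7], the preconditioner $R_s$ is the triangular factor of $c$ rows sampled from a random orthogonal transform of $A$.

The experiments in [7] go well beyond the analysis there. With $\kappa(A)=10^{15}$ and up to 2,000 columns, the algorithm succeeds in double precision and its residual stays below $10^{-15}$. One might hope to prove this, because a random preconditioner could make the rounding errors cancel. We show that it need not do so. There are fixed matrices on which the errors in forming $A_1$ attain their worst-case order with high probability over the sketch.

### 1.1. Contributions

The results concern actual round-to-nearest arithmetic with $n^2u\le 10^{-3}$ and sequential substitution. The lower bounds in items 1–4 assume $m\ge2n$ and sufficiently large $n$. Those in items 1, 2 and 5 hold for every computed factor of the sketch that meets the mild accuracy requirement (4.1).

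1. For $c\ge n\ln n$ there is a matrix with $\kappa(A)=O(n^{-3/2}u^{-1})$ on which *rpCholesky-QR* breaks down or loses rank with probability at least $1-1/n$. Further Cholesky-QR passes cannot restore the rank.
2. There is a matrix with $\kappa(A)\le5$ on which, with the same probability, it breaks down or has a residual of order at least $n^{3/2}u$. For $c=3n$, items 1 and 2 hold up to a factor $(\ln n)^{3/2}$.
3. Matching upper bounds hold if the sketch has bounded distortion, its factor is correctly rounded, and $mnu$ is small.
4. For a fixed preconditioner, the computed preconditioned matrix has full rank if $n^{3/2}u\,\kappa(A)\kappa(A_1)\le1/6$. If $mnu\,\kappa(A_1)^2$ is also small, the residual is $O(n^{3/2}u\,\kappa(A_1))$. Both statements are optimal up to constants, jointly in $n$ and $\kappa(A_1)$.
5. For all $m\ge n\ge3$ and all $c$, a matrix with $\kappa(A)<100/u$ causes breakdown or loss of rank with probability at least $1-e^{-c/4}$.

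### 1.2. Existing work

We separate upper bounds from lower bounds.

*Upper bounds.* Randomized preconditioners for Cholesky-QR appear in [1, 5]. Balabanov [1] proves stability when the condition number of the column-normalized matrix is at most $1/(Fu)$. Here $F$ is a low-degree polynomial in the dimensions, and it depends only on $n$ if the minor operations use higher precision. Higgins et al. [8] analyze multisketching. Our Theorem 3.1 is a variant of these results, included so that the upper and lower bounds refer to the same model. We claim no novelty for its exponent $3/2$.

The analysis in [7, Theorem 3.1] allows any preconditioner. Its residual bound has a term proportional to $\eta\,\kappa(A_1)$, where $\eta\equiv\|A_1\|\|R_s\|/\|A\|\le\kappa(A_1)$. Later work treats mixed precision [6, 11] and matrix-free variants [2], and [6] reports success up to $\kappa(A)=10^{16}$. Methods that pivot and truncate [1, 13] or add noise to $A$ [12] are different algorithms, and are not covered here.

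*Lower bounds.* A subsampled Hadamard transform can lose rank if it samples fewer than about $n\ln n$ rows [14]. That failure occurs in exact arithmetic, and more samples cure it. We know of no earlier example showing that a dimensional factor is needed in the stability condition when the sketch is good.

Our construction uses stagnation in recursive summation, a classical source of correlated rounding errors [4, 9, 10]. The new point is to produce it in order $n^2$ sums at once, when the summands depend on a random preconditioner drawn after $A$ is fixed.

### 1.3. Overview

Section 2 describes the arithmetic and the mechanism behind the examples. Section 3 treats a fixed preconditioner, and Section 4 the randomized one. Section 5 gives two examples of practical size.

### 1.4. Notation

Unmarked norms are two-norms, and $\kappa(A)\equiv\|A\|\|A^\dagger\|$. The vector $\mathbf 1$ and the matrix $J$ consist of ones, and $e_k$ is a column of the identity. Computed quantities carry a hat. The letter $C$ denotes absolute constants. To *pad* a matrix $A_0$ with $n_0$ columns to size $m\times n$ is to form $\operatorname{diag}(A_0,I_{n-n_0})$ and append zero rows.

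## 2. Triangular solves

We state the model (Section 2.1), bound the error of a solve (Section 2.2), and show how a solve can map different rows to the same row (Section 2.3).

### 2.1. The algorithms in floating point arithmetic

Arithmetic is binary with $t$ digits and $u\equiv2^{-t}$. It rounds to nearest with ties to even, and has no overflow or underflow. Thus $|\mathrm{fl}(x)-x|\le u\min\{|x|,|\mathrm{fl}(x)|\}$, and rounding commutes with sign changes and with multiplication by powers of two. The inputs $A$ and $R_s$ are floating point matrices. Throughout we assume
$$n^2u\le10^{-3}.\tag{2.1}$$

**Algorithm 2.1** (Sequential substitution, $\widehat Y=\operatorname{solve}(X,R)$).
*Input:* $X\in\mathbb R^{m\times n}$ and a nonsingular upper triangular $R$.
For each row $i$, and for $j=1,\dots,n$:

1. Set $s=x_{ij}$.
2. For $k=1,\dots,j-1$ update $s\leftarrow\mathrm{fl}(s-\widehat y_{ik}r_{kj})$.
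3. Set $\widehat y_{ij}=\mathrm{fl}(s/r_{jj})$.

The product in line 2 may be rounded or fused with the subtraction, in the same way for all rows. The order of the updates is that of the reference BLAS. Implementations that accumulate inner products separately are covered only by Proposition 5.1.

**Algorithm 2.2** (Preconditioned Cholesky-QR [7, Algorithm 3.1]).
*Input:* $A$ with rank $n$ and a nonsingular upper triangular $R_s$.

1. Compute $\widehat A_1=\operatorname{solve}(A,R_s)$.
2. Compute the Cholesky factor $\widehat R_2$ of $\mathrm{fl}(\widehat A_1^T\widehat A_1)$.
3. Compute $\widehat Q=\operatorname{solve}(\widehat A_1,\widehat R_2)$.
4. Compute $\widehat R=\mathrm{fl}(\widehat R_2R_s)$ by recursive summation.

We say that the algorithm *fails* if line 2 breaks down or $\operatorname{rank}(\widehat Q)<n$. In the second case $\|I-\widehat Q^T\widehat Q\|\ge1$.

### 2.2. Backward error

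**Lemma 2.1.** *Let $\omega\equiv1.3\,n^{3/2}u$. Algorithm 2.1 satisfies $\|\widehat YR-X\|\le\omega\|\widehat Y\|\|R\|$. A product computed by recursive summation satisfies $\|\mathrm{fl}(YR)-YR\|\le\omega\|Y\|\|R\|$.*

*Proof.* Fix a column $j$. Let $\widehat y_k$ be column $k$ of $\widehat Y$, let $s_k\in\mathbb R^m$ collect the accumulators after $k<j$ updates, and put $s_j\equiv0$. Then
$$s_k=s_{k-1}-\widehat y_kr_{kj}+d_k,\qquad \|d_k\|\le u\|\widehat y_k\||r_{kj}|+u\|s_k\|,\qquad1\le k\le j.$$
Column $j$ of $\widehat YR-X$ equals $\sum_kd_k$.

Put $\alpha\equiv\|\widehat Y\|\|R\|$ and $\mathcal E\equiv\sum_k\|d_k\|$. From $s_k=\sum_{l>k}(\widehat y_lr_{lj}-d_l)$ we get $\|s_k\|\le\alpha+\mathcal E$. Hence
$$\mathcal E\le\sqrt n\,u\alpha+(n-1)u(\alpha+\mathcal E).$$
Since $\sqrt n-1\le n/4$, this gives $\mathcal E\le1.3\,nu\alpha$. Now bound the two-norm by the Frobenius norm.

The argument for the product is the same, with $s_k=\sum_{l\le k}(y_lr_{lj}+d_l)$. ∎

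### 2.3. Collisions

Two rows of $A$ *collide* if the corresponding rows of $\widehat A_1$ are equal.

**Remark 2.2.** A solve applies the same map to every row, and it maps zero to zero. This has two consequences.

1. If $\widehat A_1$ has fewer than $n$ distinct nonzero rows, then Algorithm 2.2 fails. The rank stays below $n$ after any number of further solves, in any precision.
2. If two block rows $X$ and $X'$ of $A$ collide row by row, then the corresponding block rows of $\widehat Q\widehat R$ are equal. Hence $\|A-\widehat Q\widehat R\|\ge\|X-X'\|/\sqrt2$.

The examples are assembled from three matrices. Let
$$N=4^d\le n\quad(d\ge1),\qquad K\equiv4N,\qquad\nu\equiv N^{-1/2}.$$

Let $H\in\{\pm1\}^{(N-1)\times N}$ be the Sylvester–Hadamard matrix without its row $\mathbf 1^T$. Let $H'$ be $H$ with every entry $+1$ replaced by the floating point number $1-Nu$.

For $x\in\mathbb R^N$ put $h(x)\equiv\nu\|Hx\|$ and $g(x)\equiv\nu|\mathbf 1^Tx|$, so that $\|x\|^2=h(x)^2+g(x)^2$. Since $H-H'=\frac{Nu}2(H+J)$,
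$$\nu\|(H-H')x\|\ge\tfrac{Nu}{2}\left(\sqrt{N-1}\,g(x)-h(x)\right).\tag{2.2}$$
The choice $x=\nu\mathbf 1$ and the Frobenius norm give
$$0.43\,N^{3/2}u\le\nu\|H-H'\|\le N^{3/2}u.\tag{2.3}$$

The matrix $B\in\{3,-1\}^{K\times N}$ comes from the standard construction of pairwise independent variables over the field $\mathbb F_4$. Index its rows by $(x_0,x)\in\mathbb F_4\times\mathbb F_4^d$ and its columns by $y\in\mathbb F_4^d$. The entry is $3$ if $x_0=x\cdot y$, and $-1$ otherwise. Every column has $N$ entries equal to 3, and two different columns have $N/4$ such entries in common. Therefore
$$\mathbf 1^TB=0,\qquad B^TB=12N\,I,\qquad\|\tfrac\nu4B\|=\sqrt3/2.\tag{2.4}$$

**Lemma 2.3.** *Fix $i$, $j$ and a power of two $\alpha$. Suppose that $|p_k-b_{kj}u/4|<u/4$ for $1\le k\le K$. Then the recursion $s\leftarrow\mathrm{fl}(s+\alpha p_k)$, $k=1,\dots,K$, ends at the same value whether it starts from $\alpha h_{ij}$ or from $\alpha h'_{ij}$.*

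*Proof.* We may take $\alpha=1$. If $h_{ij}=-1$, the starting values agree. Otherwise they are $1$ and $1-Nu$.

The floating point numbers in $[1/2,1]$ have spacing $u$, and the successor of $1$ is $1+2u$. Let $1-Nu\le s\le1$.

- If $b_{kj}=-1$, then $-u/2<p_k<0$, and $s$ does not change.
- If $b_{kj}=3$, then $u/2<p_k<u$, and $s$ becomes $\min\{1,s+u\}$.

The second case occurs $N$ times, so both runs end at $1$. ∎

The nominal increments $b_{kj}u/4$ sum to zero, so the drift comes entirely from rounding. Increments of a single sign would also produce a drift, but a block of bounded norm would then have entries of order only $1/N$. The entries of $\nu B$ have order $N^{-1/2}$, which is large enough to dominate the noise of a sketch.

## 3. Preconditioned Cholesky-QR

We give upper bounds for a fixed preconditioner in Section 3.1, matching lower bounds in Section 3.2, and the proof of the latter in Section 3.3.

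### 3.1. Upper bounds

Put $\gamma\equiv(mn+n(n+1))u$. We use the following result [16, Lemma 3.1]: if $64\,\kappa(X)^2\gamma\le1$, then Cholesky-QR applied to $X\in\mathbb R^{m\times n}$ completes, and its deviation from orthonormality is at most $5\,\kappa(X)^2\gamma$.

**Theorem 3.1.** *If*
$$n^{3/2}u\,\kappa(A)\,\kappa(A_1)\le1/6,\tag{3.1}$$
*then $\kappa(\widehat A_1)\le2\kappa(A_1)$. If also $256\,\kappa(A_1)^2\gamma\le1$, then Algorithm 2.2 completes, and*
$$\|I-\widehat Q^T\widehat Q\|\le20\,\kappa(A_1)^2\gamma,\qquad\frac{\|A-\widehat Q\widehat R\|}{\|A\|}\le6\,n^{3/2}u\,\eta\le6\,n^{3/2}u\,\kappa(A_1).$$

*Proof.* Write $\widehat A_1R_s=A+E_s$. Then $\widehat A_1=(I+E_sA^\dagger)A_1$. Put $\tau\equiv\|E_sA^\dagger\|$. Lemma 2.1 and $R_s=A_1^\dagger A$ give
$$\tau\le\omega(1+\tau)\kappa(A_1)\kappa(A)\le0.22\,(1+\tau).$$
Hence $\tau\le1/3$, which proves the first claim.

The quoted result now bounds the deviation from orthonormality by $20\,\kappa(A_1)^2\gamma\le5/64$. So the singular values of $\widehat Q$ lie in $[0.96,1.04]$.

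Write $\widehat Q\widehat R_2=\widehat A_1+E_3$ and $\widehat R=\widehat R_2R_s+E_4$. Lemma 2.1 gives $0.96\|\widehat R_2\|\le\|\widehat A_1\|+1.04\,\omega\|\widehat R_2\|$, and so $\|\widehat Q\|\|\widehat R_2\|\le1.1\|\widehat A_1\|$. Therefore
$$\|\widehat Q\widehat R-A\|=\|E_s+E_3R_s+\widehat QE_4\|\le3.2\,\omega\|\widehat A_1\|\|R_s\|\le6\,n^{3/2}u\,\eta\|A\|.\qquad∎$$

### 3.2. Lower bounds

**Theorem 3.2.** *Let $n\ge24$, $m\ge2n$, $\lambda\ge1$ and $\lambda n^{3/2}u\le10^{-3}$. There are two pairs $(A,R_s)$, both with $\kappa(A_1)\le C\lambda$, that have the following properties.*

*(a) For the first pair, $\kappa(A)\le C/(\lambda n^{3/2}u)$, the rank of $\widehat A_1$ is less than $n$, and Algorithm 2.2 fails.*

*(b) For the second pair, $\kappa(A)\le C$, and Algorithm 2.2 breaks down or gives*
$$\|A-\widehat Q\widehat R\|/\|A\|\ge\lambda n^{3/2}u/C.$$

*Proof.* See Section 3.3. ∎

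Theorems 3.1 and 3.2 have the following consequences.

1. As a guarantee that $\widehat A_1$ has full rank, (3.1) is optimal up to a constant. This is so however the product is split between $\kappa(A)$ and $\kappa(A_1)$.
2. If $\lambda^2\gamma$ is below a suitable constant, Theorem 3.1 excludes breakdown in (b). The residual then has order exactly $\lambda n^{3/2}u$.
3. The factor $\eta\,\kappa(A_1)$ in the residual bound of [7] can thus be reduced to $\eta$. A linear dependence on $\kappa(A_1)$ remains in the worst case.

### 3.3. Proof of Theorem 3.2

The proof has five steps.

**1. Construct the matrices.** We may assume that $\lambda$ is a power of two. Let $N$ be the largest power of four with $6N\le n$, and put $\theta\equiv\lambda N^{3/2}u$. Take $\zeta=0$ for (a) and $\zeta=1$ for (b), and put $\mu\equiv\max\{\theta,\zeta\}$. Define
$$A_0\equiv\begin{bmatrix}0&I_K&-\frac\nu4B\\ I_{N-1}&\lambda uJ&0\\ I_{N-1}&\lambda uJ&\lambda\nu(H'-H)\\0&0&\nu H\\0&0&\zeta\nu\mathbf 1^T\end{bmatrix},\qquad R_0\equiv\begin{bmatrix}\lambda^{-1}I_{N-1}&0&-\nu H\\0&I_K&-\frac\nu4B\\0&0&R_3\end{bmatrix}.$$
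Here $R_3$ is the entrywise rounding of the Cholesky factor $\widetilde R_3$ of $\nu^2(H^TH+\mu^2J)$. Pad $A_0$ to $A\in\mathbb R^{m\times n}$ and $R_0$ to $R_s\in\mathbb R^{n\times n}$.

**2. Show that block rows two and three collide.** Consider row $i$ of either block. The first $N-1+K$ computed entries are exactly $[\lambda e_i^T,\ \lambda u\mathbf 1^T]$.

In column $j$ of the third block column, the first $N-1$ updates are exact. They bring the two accumulators to $\lambda\nu h_{ij}$ and $\lambda\nu h'_{ij}$. The next $K$ updates add $\lambda\nu b_{kj}u/4$, so by Lemma 2.3 the accumulators then agree. By induction on the column, all remaining operations in the two rows are identical.

**3. Bound the singular values of $A_0$.** Partition $v=(v_0,v_1,v_2)$. Put $f\equiv v_1-\frac\nu4Bv_2$, $h\equiv h(v_2)$, $g\equiv g(v_2)$ and
$$\phi\equiv\|v_0\|+\|f\|+h+\mu g.$$
From $\|v_1\|\le\|f\|+h+g$ we get $\mu\|v\|/2\le\phi\le4\|v\|$.

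Let $\beta\equiv\|A_0v\|$. The blocks $\lambda uJ$ and $\lambda\nu(H'-H)$ have norm at most $\theta$, so $\beta\le2\phi+3\theta\|v\|\le8\phi$.

Conversely, block rows one, four and five give $\|f\|,\,h,\,\zeta g\le\beta$. The difference of block rows two and three gives $\lambda\nu\|(H-H')v_2\|\le\sqrt2\beta$, so (2.2) implies $\theta g\le4\beta$. Block row two then gives $\|v_0\|\le\beta+\theta\|v_1\|\le6\beta$. Thus
$$\phi/12\le\|A_0v\|\le8\phi,$$
and the singular values of $A_0$ lie in $[\mu/24,32]$.

**4. Bound the singular values of $A_0R_0^{-1}$.** We have $\|\widetilde R_3v_2\|^2=h^2+\mu^2g^2$ and $\|R_3-\widetilde R_3\|\le\sqrt N\,u\le\mu/4$. Hence
$$\tfrac12(h+\mu g)\le\|R_3v_2\|\le\tfrac54(h+\mu g).$$
Since $R_0v=(\lambda^{-1}v_0-\nu Hv_2,\ f,\ R_3v_2)$, it follows that $\phi/(6\lambda)\le\|R_0v\|\le3\phi$. So the singular values of $A_0R_0^{-1}$ lie in $[1/36,48\lambda]$.

**5. Combine the bounds.** Padding adds singular values equal to 1, and $N>n/24$. This gives the stated condition numbers.

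If $\zeta=0$, then $\widehat A_1$ has at most $(6N-2)+(n-6N+1)=n-1$ distinct nonzero rows. This proves (a). Remark 2.2 and (2.3) give $\|A-\widehat Q\widehat R\|\ge0.3\,\theta$, which proves (b). ∎

## 4. Randomized preconditioned Cholesky-QR

In Theorem 3.2 the preconditioner was chosen together with the matrix. We now fix the matrix first and draw the preconditioner at random. The results are in Section 4.1 and the main proof is in Section 4.2.

### 4.1. Bounds for rpCholesky-QR

As in [7, Algorithm 4.1 and Remark 5.1], the sketch is
$$A_s\equiv\Omega A,\qquad\Omega\equiv\sqrt{m/c}\;SFD.$$
The diagonal matrix $D$ has independent random signs. Independently of $D$, the matrix $S$ samples $c$ rows uniformly with replacement. The matrix $F$ is orthogonal with entries of magnitude at most $\sqrt{2/m}$. This includes the discrete cosine, Walsh–Hadamard and Hartley transforms.

*rpCholesky-QR* is Algorithm 2.2 with $R_s$ a computed triangular factor of $A_s$. We do not prescribe how this factor is computed. A nonsingular upper triangular floating point matrix $R_s$ is called *admissible* if
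$$\|R_s^TR_s-A_s^TA_s\|\le\frac1{100\sqrt n}.\tag{4.1}$$
The matrices $A$ below have bounded norm. For them, a backward stable computation makes the left side at most $u$ times a polynomial in the dimensions.

Let $N\ge4$ be a power of four, $n\ge5N$, $m\ge2n$ and $\zeta\in\{0,1\}$. Let $A$ be the padding to size $m\times n$ of
$$A_0\equiv\begin{bmatrix}I_K&-\frac\nu4B\\ uJ&\nu H\\ uJ&\nu H'\\0&\zeta\nu\mathbf 1^T\end{bmatrix}\in\mathbb R^{(6N-1)\times5N}.\tag{4.2}$$

**Lemma 4.1.** *The matrix $A$ has rank $n$, and $\|A\|\le2$. If $\zeta=0$ then $\kappa(A)\le9/(N^{3/2}u)$. If $\zeta=1$ then $\kappa(A)\le5$.*

*Proof.* Put $\theta\equiv N^{3/2}u$. Then $\theta\le2\cdot10^{-5}$ by (2.1), and $\|uJ\|\le2Nu\le\theta$. The first block row has squared norm $7/4$. The other rows together have norm at most $\sqrt2+3\theta$. Hence $\|A\|\le2$.

Let $v=(v_1,v_2)$ satisfy $\|A_0v\|=1$. Block row one, block row two, and the difference of block rows two and three together with (2.2) give
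$$\|v_1\|\le1+0.87\|v_2\|,\qquad h(v_2)\le1+\theta\|v_1\|,\qquad\sqrt{N-1}\,g(v_2)\le h(v_2)+\frac{2\sqrt2}{Nu}.$$
The last inequality implies $\|v_2\|\le1.58\,h(v_2)+3.27/\theta$. With the first two, this gives $\|v_2\|\le3.3/\theta$ and $\|v_1\|\le2.9/\theta$. So $\|v\|\le4.4/\theta$.

If $\zeta=1$, then block rows two and four give $\|v_2\|\le1+\theta\|v_1\|$, and so $\|v\|\le2.2$. ∎

**Theorem 4.2.** *Let $A$ be the padding of (4.2). Let $0<\delta<1$, $L\equiv\ln(10N^2/\delta)$ and*
$$c\ge4\cdot10^4\,(N+L)\,L.$$
*With probability at least $1-3\delta$, the following holds for every admissible $R_s$.*

*(a) If $\zeta=0$, then $\operatorname{rank}(\widehat A_1)<n$ and rpCholesky-QR fails.*

*(b) If $\zeta=1$, then rpCholesky-QR breaks down or $\|A-\widehat Q\widehat R\|/\|A\|\ge N^{3/2}u/7$.*

*On the same event, the correctly rounded triangular factor of $A_s$ satisfies (4.1).*

*Proof.* See Section 4.2. ∎

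**Corollary 4.3.** *Let $n\ge20$, $m\ge2n$ and $c\ge\max\{n,C\ln^2n\}$. Put $n_c\equiv\min\{n,\,c/\ln n\}$. There are two $m\times n$ matrices, for each of which the stated conclusion holds with probability at least $1-1/n$, for every admissible $R_s$.*

*(a) The first has $\kappa(A)\le C/(n_c^{3/2}u)$, and rpCholesky-QR fails.*

*(b) The second has $\kappa(A)\le5$, and rpCholesky-QR breaks down or has a relative residual of at least $n_c^{3/2}u/C$.*

*Proof.* Take $\delta=1/(3n)$, and let $N$ be the largest power of four not exceeding $\min\{n/5,\ c/(3.2\cdot10^5\ln n)\}$. Then $L\le4\ln n$ and $4\cdot10^4NL\le c/2$. For $C$ large enough we also have $4\cdot10^4L^2\le c/2$ and $N\ge4$. Since $N$ is at least a constant multiple of $n_c$, Lemma 4.1 and Theorem 4.2 give the claim. ∎

The next corollary is the matching upper bound.

**Corollary 4.4.** *Let $A$ be any floating point matrix of rank $n$. Let $\widetilde R$ be the exact triangular factor of $A_s$, and let $R_s=\mathrm{fl}(\widetilde R)$. Suppose that*
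$$\kappa(A\widetilde R^{-1})\le2,\qquad2304\,\gamma\le1,\qquad\kappa(A)\le\frac1{20\,n^{3/2}u}.$$
*Then rpCholesky-QR completes, $\|I-\widehat Q^T\widehat Q\|\le180\,\gamma$, and the relative residual is at most $18\,n^{3/2}u$.*

*Proof.* We have $R_s=(I+\Delta)\widetilde R$ with $\|\Delta\|\le\sqrt n\,u\,\kappa(\widetilde R)\le2\sqrt n\,u\,\kappa(A)\le1/10$. Hence $\kappa(A_1)\le3$, and Theorem 3.1 applies. ∎

These bounds have the following properties.

1. The hypothesis $\kappa(A\widetilde R^{-1})\le2$ holds with high probability for large enough $c$ [7, Theorem 4.2]. In that range, with $c\ge n\ln n$ and under the other assumptions of the two corollaries, the limit on $\kappa(A)$ has order exactly $n^{-3/2}u^{-1}$. The worst residual below that limit has order exactly $n^{3/2}u$.
2. The matrix (4.2) does not depend on $c$. Neither more samples nor a more accurate factorization of the sketch removes the failure.
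3. The failure does not require a poor preconditioner. Let $N$ be proportional to $n$, let $n$ be large, and suppose $\kappa(A\widetilde R^{-1})\le2$. The estimate in the last proof gives $\|\Delta\|=O(1/n)$. So the exact matrix $AR_s^{-1}$ has condition number at most 3, while for $\zeta=0$ the computed one is singular.

### 4.2. Proof of Theorem 4.2

We need a bound on single rows of a Cholesky factor.

**Lemma 4.5.** *Let $P$ be upper triangular with positive diagonal, and let $W\equiv P^TP-I$ satisfy $\|W\|<1$. Then for every $k$,*
$$\max\left\{\|e_k^T(P-I)\|,\ \|(P^{-1}-I)e_k\|\right\}\le\frac{\|We_k\|}{1-\|W\|}.$$

*Proof.* Put $z\equiv(P^T-P^{-1})e_k$. The vector $P^Te_k$ is supported on indices $\ge k$, and $P^{-1}e_k$ on indices $\le k$. The number 1 lies between their $k$th entries $p_{kk}$ and $1/p_{kk}$. So both norms on the left are at most $\|z\|$. Finally,
$$z=WP^{-1}e_k=We_k+W(P^{-1}-I)e_k$$
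gives $\|z\|\le\|We_k\|+\|W\|\|z\|$. ∎

Besides Hoeffding's inequality, we use two concentration results.

* **Matrix Chernoff** [15, Theorem 1.1]. Let $X_s$ be independent positive semidefinite $\ell\times\ell$ matrices with $\|X_s\|\le b$ and $\sum_s\mathbb EX_s=I$. For $0<\epsilon<1$, the probability that $\|\sum_sX_s-I\|>\epsilon$ is at most $2\ell e^{-\epsilon^2/(3b)}$.
* **Bousquet** [3, Theorem 2.3], in a weakened form. Let $Y_s$ be centered i.i.d. vectors with $\|Y_s\|\le b$ and $\sum_s\mathbb E(x^TY_s)^2\le\sigma^2$ for all unit vectors $x$. With probability at least $1-e^{-L}$,
$$\Big\|\sum_sY_s\Big\|\le2\,\mathbb E\Big\|\sum_sY_s\Big\|+\sigma\sqrt{2L}+\tfrac43bL.$$

The proof has six steps.

**1. Control the sampling.** Put $\ell\equiv6N-1$. Let $\Phi$ consist of the first $\ell$ columns of $\sqrt{m/c}\,SF$, and put $W\equiv\Phi^T\Phi-I$. The rows $\varphi_s^T$ of $\Phi$ are i.i.d. Their entries have magnitude at most $\sqrt{2/c}$, and $\mathbb E\varphi_s\varphi_s^T=I/c$.

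The Chernoff bound with $b=2\ell/c$ shows that $\|W\|>1/30$ has probability at most $2\ell e^{-c/(5400\ell)}\le\delta$.

Next, $We_k=\sum_sY_s$ with $Y_s\equiv\varphi_s\varphi_s^Te_k-e_k/c$. Here we may take $b=3\sqrt\ell/c$ and $\sigma^2=2/c$, and $\mathbb E\|We_k\|\le\sqrt{2\ell/c}$. So with probability at least $1-\ell e^{-L}\ge1-\delta$, for all $k$,
$$\|We_k\|\le2\sqrt{2\ell/c}+2\sqrt{L/c}+4\sqrt\ell\,L/c\le\frac1{15\sqrt L}.$$

Fix a matrix $S$ for which both bounds hold.

**2. Use the random signs.** Let $T_0$ be the Cholesky factor of $\Phi^T\Phi$. Let $D_0=\operatorname{diag}(d_1,\dots,d_\ell)$ be the leading block of $D$, and put $T\equiv D_0T_0D_0$. Then $\|T^{\pm1}\|^2\le30/29$. The leading $5N\times5N$ block of $A_s^TA_s$ is $(TA_0)^T(TA_0)$.

By Lemma 4.5, the rows of $T_0-I$ and the columns of $T_0^{-1}-I$ have norm at most $2/(29\sqrt L)$. Let $Z$ consist of the last $N$ columns of $A_0$. Its entries have magnitude at most $\nu$. For $k\le K$ and $j\le N$,
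$$\mathbf 1^TT^{-1}e_k-1=d_k\sum_ld_l\,(T_0^{-1}-I)_{lk},\qquad(TZ)_{kj}-z_{kj}=d_k\sum_ld_l\,(T_0-I)_{kl}\,z_{lj}.$$

The matrix $T_0$ does not depend on the signs. Apply Hoeffding's inequality to these $K(N+1)\le5N^2$ sums. With probability at least $1-10N^2e^{-L}=1-\delta$, for all such $k$ and $j$,
$$|\mathbf 1^TT^{-1}e_k-1|\le\tfrac1{10},\qquad\left|(TZ)_{kj}+\tfrac\nu4b_{kj}\right|\le\tfrac\nu{10}.\tag{4.3}$$

The rest of the proof is deterministic.

**3. Pass to the computed preconditioner.** Let $R_s$ be admissible. Changing the sign of a row of $R_s$ changes no product in Algorithm 2.1, so we may assume that its diagonal is positive. Let $R_{11}\in\mathbb R^{K\times K}$ and $R_{12}\in\mathbb R^{K\times N}$ be the leading blocks in its first $K$ rows.

Let $\bar A_0$ be $A_0$ with the blocks $uJ$ replaced by zero. Then $\|A_0-\bar A_0\|\le\sqrt8\,Nu$, $\|\bar A_0\|\le2$, and
$$T\bar A_0=\begin{bmatrix}T_{11}&\bar R_{12}\\0&*\end{bmatrix}.$$
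Here $T_{11}$ is the leading $K\times K$ block of $T$, and $\bar R_{12}$ consists of the first $K$ rows of $TZ$.

Let $G$ be the leading $5N\times5N$ block of $R_s^TR_s$, and put $\bar G\equiv(T\bar A_0)^T(T\bar A_0)$. By (4.1), (2.1) and $n\ge5N$,
$$\varepsilon\equiv\|G-\bar G\|\le\frac1{100\sqrt n}+12Nu\le\frac\nu{200}.$$

The triangular matrix $P\equiv R_{11}T_{11}^{-1}$ satisfies $\|P^TP-I\|\le1.04\,\varepsilon$. Hence $\|R_{11}^{\pm1}\|\le1.02$, and Lemma 4.5 gives
$$R_{11}^{-1}e_k=T_{11}^{-1}(e_k+x_k),\qquad\|x_k\|\le1.05\,\varepsilon.$$
Since $\sqrt K=2/\nu$, the first bound in (4.3) yields
$$|\mathbf 1^TR_{11}^{-1}e_k-1|\le0.1+1.02\sqrt K\,\|x_k\|\le0.111.\tag{4.4}$$

The off-diagonal blocks of $G$ and $\bar G$ are $G_{12}=R_{11}^TR_{12}$ and $\bar G_{12}=T_{11}^T\bar R_{12}$. Therefore
$$(R_{12})_{kj}=(e_k+x_k)^T\left(\bar R_{12}+T_{11}^{-T}(G_{12}-\bar G_{12})\right)e_j.$$
Because $\|\bar R_{12}\|\le2.04$, this differs from $(\bar R_{12})_{kj}$ by at most $3.2\,\varepsilon$. The second bound in (4.3) now gives
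$$\left|(R_{12})_{kj}+\tfrac\nu4b_{kj}\right|\le\nu/8.\tag{4.5}$$

**4. Bound the computed multipliers.** Every row in block rows two and three of $A$ begins with $u\mathbf 1^T$. So these rows share their first $K$ computed entries $\widehat y^T\equiv\operatorname{solve}(u\mathbf 1^T,R_{11})$.

Put $y^T\equiv u\mathbf 1^TR_{11}^{-1}$. Lemma 2.1 gives $\|\widehat y-y\|\le1.36\,K^{3/2}u\|\widehat y\|$, and $\|y\|\le1.02\sqrt K\,u$. By (2.1), $\|\widehat y-y\|\le1.4\,K^2u^2\le0.002\,u$. Together with (4.4) this gives
$$|\widehat y_k-u|\le u/8,\qquad1\le k\le K.\tag{4.6}$$

**5. Show that block rows two and three collide.** Consider row $i$ of the two blocks and column $K+j$. The accumulators start at $\nu h_{ij}$ and $\nu h'_{ij}$. For $k\le K$, update $k$ adds the same number $\nu p_k$ to both. This number is $-\widehat y_k(R_{12})_{kj}$, possibly rounded. By (4.5) and (4.6),
$$\left|p_k-b_{kj}\frac u4\right|\le\frac u8\cdot\frac78+\frac u8+u^2<\frac u4.$$
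By Lemma 2.3 the accumulators agree after $K$ updates. By induction on the column, all remaining operations in the two rows are identical, including those in the padding columns.

**6. Draw the conclusions.** If $\zeta=0$, then $\widehat A_1$ has at most $K+(N-1)+(n-5N)=n-1$ distinct nonzero rows. Remark 2.2 gives (a).

Remark 2.2, (2.3) and $\|A\|\le2$ give (b).

Finally, every column of $A_s$ has squared norm at most 5. So for the correctly rounded factor, the left side of (4.1) is at most $3u\|A_s\|_F^2\le15\,nu$. This is at most $1/(100\sqrt n)$, by (2.1) and $n\ge20$. ∎

## 5. Examples of practical size

The constant in Theorem 4.2 is large. At $c=3n$ the theorem therefore says nothing about the sizes tested in [7]. The two examples below do apply at those sizes. Both are proved, and neither relies on a computer run.

### 5.1. Any size and any sampling amount

**Proposition 5.1.** *Let $m\ge n\ge3$, and let $A$ be the padding to size $m\times n$ of*
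$$A_0\equiv\begin{bmatrix}32&-24&0\\u&1&1\\u&1-u&1\end{bmatrix}.$$
*Then $A$ has rank $n$ and $\kappa(A)<100/u$. With probability at least $1-e^{-c/4}$, rpCholesky-QR fails for every admissible $R_s$. This holds for any order of evaluation in the solves, provided all rows are treated alike.*

*Proof.* The solution of $A_0v=w$ is
$$v_2=(w_2-w_3)/u,\qquad v_1=\tfrac34v_2+w_1/32,\qquad v_3=w_2-v_2-uv_1.$$
Hence $\|A_0^{-1}\|\le2.3/u$. Also $\|A_0\|\le41$, which gives the bound on $\kappa(A)$.

Every column of $\Omega$ has norm at most $\sqrt2$. Moreover, $\|\Omega e_1\|^2$ is an average of $c$ independent variables in $[0,2]$ with mean 1. By Hoeffding's inequality, $\|\Omega e_1\|\ge1/2$ with probability at least $1-e^{-9c/32}$.

On this event, the first two columns $a_1,a_2$ of $A$ satisfy $\|\Omega a_1\|\ge15.9$ and $\|\Omega(a_2+\frac34a_1)\|\le2.83$. Put $G\equiv R_s^TR_s$. Then (4.1) and the Cauchy–Schwarz inequality give
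$$\left|\frac{r_{12}}{r_{11}}+\frac34\right|=\frac{|g_{12}+\frac34g_{11}|}{g_{11}}\le\frac15.$$

In rows two and three, the only update in column two therefore adds a number in $(u/2,u)$. It takes both $1$ and $1-u$ to $1$. The two rows of $A$ agree in all other columns, so they collide, and Remark 2.2 applies. ∎

For $n=100$ and $c=3n$, the exceptional event has probability below $10^{-32}$.

### 5.2. The exact triangular factor as preconditioner

Steps 3–6 of Section 4.2 also apply without a sketch, that is, with $A_s=A$ and $T=I$. In this case (4.3) holds trivially.

Take double precision, $m=6{,}000$, $n=2{,}000$ and $N=256$. Let $R_s$ be the correctly rounded triangular QR factor of $A$ itself.

* For $\zeta=0$ we have $\kappa(A)\le9\cdot2^{41}<2\cdot10^{13}$, and Algorithm 2.2 fails. This matrix is at least fifty times better conditioned than the numerically singular test matrices of [7].
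* For $\zeta=1$ we have $\kappa(A)\le5$. Algorithm 2.2 completes by Theorem 3.1, and its relative residual exceeds $6\cdot10^{-14}$.
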